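\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Solving Pair-Monotone Inclusions without Knowing the Kernel: A Polynomial-Time Algorithm and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized proximal methods solve a nonmonotone inclusion $0\in F(x)$ once a kernel $v$ making the pair $(F,v)$ monotone has been found. We prove that in $\R^n$ the mere existence of a nonsingular linear kernel makes the inclusion solvable in polynomial time, from inexact evaluations of $F$ alone. Under adaptive strong monotonicity, our algorithm uses $O(n^2\log(1/\eps))$ evaluations and attains the best possible accuracy under nondiminishing errors. We also prove that $\Omega(n^2\log(1/\eps)/\log n)$ evaluations are necessary, whereas $O(n\log(1/\eps))$ suffice for a known kernel. Thus not knowing the kernel costs a factor $n$, up to a logarithm.
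\end{abstract}

{\bf Keywords.} Monotone pairs, adaptive strong monotonicity, unknown kernel, nondiminishing errors, cutting planes, oracle complexity

{\bf AMS Subject Classification.} 65K15, 47H05, 49J53, 90C60

\section{Introduction and Motivation}

This paper is concerned with the inclusion
\begin{equation}\label{main}
0\in F(x),
\end{equation}
where $F:\R^n\rightrightarrows\R^n$ need not be monotone. Le, Dao and Th\'era \cite{LDT} extended the proximal point method \cite{Rock} to operators that admit a {\it kernel}, i.e., a mapping $v$ for which the pair $(F,v)$ is monotone in the sense of \cite{ACL}. Their {\it Generalized Proximal Point Algorithm} iterates the warped resolvent \cite{BuC}:
\[
(\textbf{GPPA}):\qquad x_{k+1}\in J^v_{\gamma F}(x_k),\qquad J^v_{\gamma F}:=(\gamma F+v)^{-1}\circ v .
\]
Le, Mordukhovich and Th\'era \cite{LMT} proved its linear convergence under {\it adaptive strong monotonicity} and the stability of a regularized version under nondiminishing errors. They asked for wider classes of problems on which pair monotonicity leads to efficient and robust algorithms.

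These results take the kernel as an input. The user has to discover it, which has been done for structured operators \cite{LDT,LMaT}, and then has to invert $\gamma F+v$ at every step. For a general nonlinear $F$, even a linear kernel is a solution of infinitely many inequalities and of a nonconvex nonsingularity constraint.

Our {\it first goal} is to show that both tasks can be avoided. We propose a {\it Kernel-Free Algorithm} (\textbf{KFA}), which sees only inexact elements of $F(x)$. Suppose that $F$ has some linear kernel with condition number at most $\kappa$. The kernel may be nonsymmetric and indefinite.
\begin{itemize}
\item If the pair is $\alpha$-adaptively strongly monotone and the errors are at most $\delta$, then (\textbf{KFA}) comes within $\kappa\delta/\alpha+\eps$ of the solution after $O(n^2\log(1/\eps))$ evaluations, with all other parameters inside the logarithm (Theorem~\ref{strong}). No method can improve the term $\kappa\delta/\alpha$. The bound extends to nonlinear kernels built from finitely many known functions.
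\item If the pair is only monotone, then $O(n^3\log(n\kappa))$ additional evaluations give an approximate fixed point of the unknown warped resolvent (Theorem~\ref{weak}).
\end{itemize}
For linear kernels, the running time in both cases is polynomial in $n$ and in the logarithms of the other parameters.

Our {\it second goal} is to determine the {\it price of not knowing the kernel}. If a linear kernel $V$ is known, then $V^\top F$ is monotone, and cutting-plane methods need only $O(n\log(1/\eps))$ evaluations \cite{NOR,NY}. We prove that $\Omega(n^2\log(1/\eps)/\log n)$ evaluations are necessary when $V$ is unknown, even if it is given in advance with error $\eps^{1/8}$ (Theorem~\ref{lower}). This holds for deterministic methods at polynomially small $\eps$, and for randomized methods at all sufficiently small $\eps$. If adaptive strong monotonicity is required only at the solution, then the deterministic complexity is exactly of order $n^2\log(1/\eps)$.

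Polynomial-time methods are known for mappings that are nonexpansive in a given Euclidean norm \cite{HKS}, and for nonmonotone problems satisfying the Minty condition \cite{AFSZ,SFJ}. That condition corresponds to the kernel $Id$ at the solution; for harmonic games, \cite{AFSZ} also handles unknown positive weights of the players. Our method borrows three ideas. Cutting in the space of unknown coefficients was used in \cite{BCZ} for linear programs with hidden constraints. Querying a fixed point of a trial linear mapping and then averaging by duality is the ``ellipsoid against hope'' scheme of \cite{PR}, developed in \cite{DFFPS,EVI}. Our stopping test is an accuracy certificate in the spirit of \cite{NOR}, and is an unconstrained analogue of the expected variational inequalities of \cite{EVI}.

The results of \cite{DFFPS,EVI} concern affine self-mappings of a given compact convex set. An indefinite kernel provides no such mapping, and the zeros of trial kernels may escape to infinity. We control them by a Remez inequality for the determinant. We are not aware of an earlier polynomial-time method for arbitrary unknown nonsingular kernels, or of a lower bound separating this problem from the monotone one.

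Section~\ref{s2} collects definitions and two tools from convex geometry. The algorithm is introduced and analyzed under adaptive strong monotonicity in Section~\ref{s3}. General monotone pairs are treated in Section~\ref{s4}, lower bounds in Section~\ref{s5}, and open questions in Section~\ref{s6}.

\section{Preliminaries}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Matrix spaces carry the trace inner product and the Frobenius norm $\|\cdot\|_{\Fr}$. Throughout, $F$ has nonempty values and $S:=\zer F$ contains a point $x^*$ with $\|x^*\|\le1$. Any other bound on $\|x^*\|$ reduces to this one by scaling.

\begin{definition}{\rm\cite{ACL,LDT,LMT}}
Let $v:\R^n\to\R^n$ and $\alpha>0$. The pair $(F,v)$ is {\sc $\alpha$-adaptively strongly monotone} if
\begin{equation}\label{asm}
\la f-g,v(x)-v(y)\ra\ge\alpha\|v(x)-v(y)\|^2\quad\mbox{for all }(x,f),(y,g)\in\gra F.
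\end{equation}
It is {\sc monotone} if \eqref{asm} holds with $\alpha=0$. We add the words {\sc at $x^*$} when \eqref{asm} is required only for $(y,g)=(x^*,0)$.
\end{definition}

The {\it range condition} $\ran v\subseteq\ran(\gamma F+v)$ says that $J^v_{\gamma F}$ has nonempty values. As in \cite{LMT}, $F^{-1}$ is {\it R-continuous} at $0$ with modulus $\rho$ and radius $r_0$ if $F^{-1}(b)\subseteq S+\rho(\|b\|)\mathbb B$ for $\|b\|\le r_0$. Here $\mathbb B$ is the closed unit ball, $\rho$ is nondecreasing, and $\rho(0^+)=\rho(0)=0$.

\begin{definition}
A {\sc $(\delta,M)$-oracle} for $F$ answers a query $x$ with a vector $a$ such that
\[
\|a-f\|\le\delta\ \mbox{ for some }f\in F(x),\qquad\|a\|\le M\sqrt{1+\|x\|^2}.
\]
Both $f$ and the error may depend on the whole history of the computation.
\end{definition}

\begin{example}\label{exsad}
Let a differentiable function $\psi$ be convex along a subspace $X$ and concave along a complementary subspace $Y$, both unknown. If $P_X,P_Y$ are the projections associated with $\R^n=X\oplus Y$, then $(\nabla\psi,P_X-P_Y)$ is monotone. This kernel is nonsingular and, in general, indefinite. The Minty condition fails already for $\psi(x)=x_1^2-x_2^2$.
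\end{example}

\begin{example}\label{exfix}
If $T$ is nonexpansive for an unknown inner product $\la\cdot,V\cdot\ra$, then $(Id-T,V)$ is monotone.
\end{example}

\begin{remark}
Some nondegeneracy of the kernel is indispensable. For any $H$, the operator $F(t,y)=(t,y-H(y))$ is adaptively strongly monotone with $v(t,y)=(t,0)$. Singular kernels therefore cover the general Brouwer problem, which needs exponentially many evaluations {\rm\cite{HPV}}.
\end{remark}

We use the following two known results.

\begin{lemma}\label{BV}{\rm\cite{BV}}
Let the uniform distribution on a convex body $K$ have mean $c$ and covariance $\Sigma$. Every closed halfspace containing a point $w$ contains at least the fraction $1/e-\|\Sigma^{-1/2}(w-c)\|$ of the volume of $K$.
\end{lemma}

\begin{lemma}\label{BG}{\rm\cite{BG}}
Let $K\subset\R^d$ be a convex body, $E\subseteq K$ a set of positive measure, and $Q$ a real polynomial of degree at most $j$. Then
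\[
\sup_K|Q|\le\Big(\frac{4d\,\vol K}{\vol E}\Big)^{j}\sup_E|Q|.
\]
\end{lemma}

\section{Linear Convergence and Stability of (\textbf{KFA})}\label{s3}

Fix a known continuous mapping $\varphi:\R^n\to\R^p$ with $\|\varphi(x)\|\le1$. We consider kernels
\begin{equation}\label{ker}
v(x)=Vx+C\varphi(x),\qquad\|(V\ \ C)\|\le1,
\end{equation}
with unknown matrices $V$ and $C$. Linear kernels correspond to $p=0$. Put
\[
\hat x:=(x,1,\varphi(x)),\qquad m:=n(n+1+p).
\]
Then $v(x)-v(x^*)=W^*\hat x$, where $W^*:=(V\ \ {-v(x^*)}\ \ C)$. Hence monotonicity at $x^*$ is a {\it linear} condition on a single matrix, which encodes both the kernel and the solution. We call the first $n$ columns of an $n\times(n+1+p)$ matrix its {\it leading block}.

\medskip
\noindent(\textbf{KFA}): Choose $\sigma\in(0,M]$ and $\Gamma\in(1,\infty]$. Let $P_0$ be the Frobenius unit ball of $\R^{n\times(n+1+p)}$. For $t=0,1,2,\ldots$ do the following.
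\begin{enumerate}
\item Find either convex weights $(\mu_i)_{i<t}$ with $\|\sum_i\mu_iG_i\|_{\Fr}\le2\sigma$, or a matrix $Z_t\in P_0$ with $\la G_i,Z_t\ra\ge\sigma$ for all $i<t$ (take $Z_0=0$). In the first case, stop and return
\[
\bar x:=\sum_i\lambda_ix_i,\qquad\lambda_i:=\frac{\mu_i\|\hat x_i\|^{-2}}{\sum_j\mu_j\|\hat x_j\|^{-2}}.
\]
\item Draw $W_t$ as the average of $s:=400m$ independent uniform points of $P_t$. If its leading block is nonsingular, find $x_t$ with $W_t\hat x_t=0$, and accept the draw if $\|\hat x_t\|\le\Gamma$. Repeat until a draw is accepted.
\item Call the oracle at $x_t$, denote the answer by $a_t$, and set
\[
G_t:=\frac{a_t\hat x_t^\top}{\|\hat x_t\|^2},\qquad P_{t+1}:=\{W\in P_t\;|\;\la G_t,W\ra\ge0\}.
\]
\end{enumerate}

Step 1 is always possible. Indeed, the least-norm point $G^\circ$ of the convex hull of the $G_i$ satisfies $\la G_i,G^\circ\ra\ge\|G^\circ\|_{\Fr}^2$ for all $i$. The equation in Step 2 does not involve $F$. It is a linear system when $p=0$, and is solvable by Brouwer's theorem in general since $\varphi$ is bounded. On termination we have the {\it certificate}
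\begin{equation}\label{cert}
\Big\|\sum_i\lambda_ia_i\hat x_i^\top\Big\|_{\Fr}\le2\sigma\sum_i\lambda_i\|\hat x_i\|^2 .
\end{equation}

\begin{lemma}\label{stop}
Suppose that, conditionally on the past, every draw in Step 2 is accepted with probability at least $7/8$. Put $N:=\lceil7m\ln(2M/\sigma)+35\rceil$.
\begin{itemize}
\item[(a)] With probability at least $0.99$, {\rm(\textbf{KFA})} stops after at most $N$ oracle calls.
\item[(b)] If $p=0$, it can be implemented so that, with probability at least $0.9$, it stops after at most $N$ calls and a number of arithmetic operations polynomial in $n$ and $\log(2M/\sigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $X_t:=\vol P_t/\vol P_0$ if Step 2 of iteration $t$ is reached, and $X_t:=0$ otherwise. In the former case $P_t$ contains the ball with center $Z_t/2$ and radius $\sigma/(2M)$, because $\|G_i\|_{\Fr}\le M$. Hence $X_t\ge(\sigma/2M)^m$.

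Let $c$ and $\Sigma$ be the mean and covariance of $P_t$. A draw satisfies $\mathbb E\|\Sigma^{-1/2}(W_t-c)\|_{\Fr}^2=m/s=1/400$. By Markov's inequality,
\begin{equation}\label{deep}
\|\Sigma^{-1/2}(W_t-c)\|_{\Fr}\le1/10
\end{equation}
with probability at least $3/4$. The accepted draw thus satisfies \eqref{deep} with probability at least $5/8$.

If $G_t=0$, the algorithm stops at the next test. Otherwise $\la G_t,W_t\ra=\la a_t,W_t\hat x_t\ra/\|\hat x_t\|^2=0$, so the cut passes through $W_t$. Under \eqref{deep}, it removes at least the fraction $1/e-1/10>1/4$ of $P_t$ by Lemma~\ref{BV}. Therefore
\[
\mathbb EX_{t+1}\le\tfrac{27}{32}\,\mathbb EX_t\le e^{-1/7}\,\mathbb EX_t,
\]
and $\mathbb P(X_N>0)\le(2M/\sigma)^me^{-N/7}\le e^{-5}<0.01$.

(b) For Step 1, compute by convex quadratic programming \cite{GLS} a convex combination $G$ of the $G_i$ with $\|G-G^\circ\|_{\Fr}\le\sigma^2/(2M)$. If $\|G\|_{\Fr}>2\sigma$, then $\|G^\circ\|_{\Fr}\ge3\sigma/2$, and $Z_t:=G/\|G\|_{\Fr}$ is within $\sigma/(2M)$ of $G^\circ/\|G^\circ\|_{\Fr}$. Hence $\la G_i,Z_t\ra\ge\sigma$.

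The body $P_t$ is explicitly given and lies between two known balls. It can therefore be sampled, with total variation error $\omega$, in time polynomial in $m$, $t$, $\log(2M/\sigma)$ and $1/\omega$ \cite{GLS,KLS}. With exact sampling, the first $N$ iterations use more than $20N$ draws with probability at most $(8/7)/20<0.06$. Take $\omega=1/(2000sN)$. The first $20N$ draws can then be coupled with exact ones except with probability $0.01$, and the claim follows from (a).
\end{proof}

Note that \eqref{cert} holds on termination however the samples were produced. We now show that it locates the solution.

\begin{theorem}\label{strong}
Suppose that $(F,v)$ is $\alpha$-adaptively strongly monotone at $x^*$ for some unknown kernel \eqref{ker}, and that
\[
\|v(x)-v(x^*)\|\ge\|x-x^*\|/\kappa\quad\mbox{for all }x,
\]
where $\kappa\ge1$. Let a $(\delta,M)$-oracle with $\delta\le\alpha\le M$ be given, and let $\eps\in(0,1]$. Run {\rm(\textbf{KFA})} with $\Gamma=\infty$ and $\sigma=\alpha\eps^2/(56\sqrt n\,\kappa^4)$. Then its output satisfies
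\[
\|\bar x-x^*\|\le\frac{\kappa\delta}{\alpha}+\eps,
\]
and with probability at least $0.99$ the number of oracle calls is
\[
O\Big(n(n+p)\log\frac{2n\kappa M}{\alpha\eps}\Big).
\]
For linear kernels the running time is polynomial, as in Lemma~{\rm\ref{stop}(b)}.
\end{theorem}

\begin{proof}
A draw has a density, so its leading block is almost surely nonsingular. Thus Lemma~\ref{stop} applies and gives the complexity bounds.

Put $u_i:=v(x_i)-v(x^*)=W^*\hat x_i$ and $D^2:=\sum_i\lambda_i\|u_i\|^2$. We have $\|W^*\|_{\Fr}^2\le n+2\le3n$ and
\[
\|\hat x_i\|^2\le2+\|x_i\|^2\le4+2\kappa^2\|u_i\|^2\le4\kappa^2(1+\|u_i\|^2).
\]
Adaptive strong monotonicity at $x^*$ yields
\[
\alpha\|u_i\|^2\le\la a_i\hat x_i^\top,W^*\ra+\delta\|u_i\|.
\]
Averaging these inequalities and using \eqref{cert}, we get
\[
\alpha D^2\le\delta D+14\sigma\sqrt n\,\kappa^2(1+D^2).
\]
With $d:=\delta/\alpha\le1$ and $\eps_1:=\eps/\kappa\le1$, this reads
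\begin{equation}\label{quad}
D(D-d)\le\frac{\eps_1^2}{4}(1+D^2).
\end{equation}
Suppose that $D>d+\eps_1$. Then $D(D-d)>\eps_1^2$, and also
\[
D(D-d)\ge\frac{\eps_1}{d+\eps_1}D^2\ge\frac{\eps_1^2}{2}D^2.
\]
The average of these two inequalities contradicts \eqref{quad}. Hence $D\le d+\eps_1$, and
\[
\|\bar x-x^*\|\le\kappa\sum_i\lambda_i\|u_i\|\le\kappa D\le\kappa\delta/\alpha+\eps.\qedhere
\]
\end{proof}

\begin{remark}
The term $\kappa\delta/\alpha$ is optimal even if the kernel is known. Let $\kappa\delta\le\alpha$ and $v=Id/\kappa$, and let $w$ be a unit vector. Both operators $F_\pm(x)=\alpha x/\kappa\mp\delta w$ satisfy the assumptions, and $x\mapsto\alpha x/\kappa$ is an oracle for both. Their zeros are $\pm(\kappa\delta/\alpha)w$.
\end{remark}

\begin{remark}\label{det}
Randomness is not needed for the bound on oracle calls. In Step 2 one may take any $W_t$ that satisfies \eqref{deep} and has a nonsingular leading block. Every nontrivial cut then removes at least a quarter of the volume.
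\end{remark}

\section{Convergence of (\textbf{KFA}) for General Monotone Pairs}\label{s4}

In \cite{LMT}, a monotone pair is made adaptively strongly monotone by passing to $F+\eps v$. This is impossible when $v$ is unknown. Moreover, \eqref{cert} carries no information if the points $x_i$ are too far away. The key step below shows that one well-conditioned kernel keeps most draws away from singular matrices, however thin $P_t$ becomes.

\begin{theorem}\label{weak}
Suppose that $(F,V)$ is monotone for some unknown matrix $V$ with $\|V\|\le1$ and $\|V^{-1}\|\le\kappa$. Given $\eps\in(0,1]$, put
\[
\Gamma:=(10^6n^5\kappa)^n,\qquad\sigma:=\frac{\eps}{6\Gamma^3},
\]
and run {\rm(\textbf{KFA})} with $p=0$ and a $(\delta,M)$-oracle, where $\delta\le\sigma$ and $M\ge1$. With probability at least $0.99$, it stops after
\[
O\big(n^2\log(M/\eps)+n^3\log(2n\kappa)\big)
\]
oracle calls, and its running time is polynomial as in Lemma~{\rm\ref{stop}(b)}. The output has the following properties.
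\begin{itemize}
\item[(a)] For every matrix $V'$ such that $\|V'\|\le1$ and $(F,V')$ is monotone, singular or not,
\[
\la b,V'(\bar x-y)\ra\le\eps(1+\|\bar x-y\|)\quad\mbox{for all }(y,b)\in\gra F.
\]
\item[(b)] If the range condition holds and $y\in J^V_{\gamma F}(\bar x)$, then
\[
\|V\bar x-Vy\|\le\eps':=\sqrt{\gamma\eps}+\gamma\kappa\eps.
\]
If in addition $F^{-1}$ is R-continuous at $0$ with modulus $\rho$ and radius at least $\eps'/\gamma$, then $d(\bar x,S)\le\kappa\eps'+\rho(\eps'/\gamma)$.
\item[(c)] If $F$ is single-valued and $L$-Lipschitz, then $\|F(\bar x)\|\le(L+2\kappa)\sqrt\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
We first verify the hypothesis of Lemma~\ref{stop}. Let $\Delta(W)$ be the determinant of the leading block of $W$, and put
\[
W^\circ:=\frac1{\sqrt{2n}}(V\ \ {-Vx^*})\in P_0.
\]
Then $|\Delta(W^\circ)|\ge(\kappa\sqrt{2n})^{-n}$. Monotonicity and the bound $\|x_i-x^*\|\le\sqrt2\|\hat x_i\|$ give $\la G_i,W^\circ\ra\ge-\delta\ge-\sigma$.

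Suppose that Step 2 of iteration $t$ is reached. Since $\la G_i,Z_t\ra\ge\sigma$, we have $(1-\xi)Z_t+\xi W^\circ\in P_t$ for $0\le\xi\le1/2$. Along this line, $\Delta$ is a polynomial in $\xi$ of degree at most $n$. Lemma~\ref{BG} with $K=[0,1]$ and $E=[0,1/2]$ yields
\[
\sup_{P_t}|\Delta|\ge(8\kappa\sqrt{2n})^{-n}.
\]
Now apply Lemma~\ref{BG} on the product body $(P_t)^s$, of dimension $ms\le1600n^4$, to the polynomial obtained by evaluating $\Delta$ at the average. It shows that, with probability at least $7/8$,
\[
|\Delta(W_t)|\ge(32ms)^{-n}\sup_{P_t}|\Delta|\ge(6\cdot10^5n^5\kappa)^{-n}.
\]
All singular values of the leading block are at most $1$, so the smallest one is at least $|\Delta(W_t)|$. Hence $\|x_t\|\le1/|\Delta(W_t)|$ and $\|\hat x_t\|\le\Gamma$. Lemma~\ref{stop} now gives the complexity bounds.

(a) Let $(y,b)\in\gra F$. Monotonicity of $(F,V')$ implies
\[
\la b,V'(x_i-y)\ra\le\big\la a_i\hat x_i^\top,(V'\ \ {-V'y})\big\ra+\delta(\Gamma+\|y\|).
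\]
Average with the weights $\lambda_i$ and use \eqref{cert}. Since $\sqrt n\le\Gamma$ and $\|y\|\le\Gamma+\|\bar x-y\|$, we obtain
\[
\la b,V'(\bar x-y)\ra\le(2\sigma\Gamma^2+\sigma)(2\Gamma+\|\bar x-y\|)\le6\sigma\Gamma^3(1+\|\bar x-y\|).
\]

(b) Here $b:=V(\bar x-y)/\gamma\in F(y)$. By (a), the number $r:=\|V(\bar x-y)\|$ satisfies $r^2\le\gamma\eps(1+\kappa r)$, and so $r\le\eps'$. Moreover, $\|\bar x-y\|\le\kappa\eps'$ and $d(y,S)\le\rho(\|b\|)\le\rho(\eps'/\gamma)$.

(c) Let $f:=F(\bar x)\ne0$ and $y:=\bar x-(\sqrt\eps/\kappa)V^{-1}f/\|f\|$. Then $\|\bar x-y\|\le\sqrt\eps$, and (a) gives $(\sqrt\eps/\kappa)(\|f\|-L\sqrt\eps)\le2\eps$.
\end{proof}

In particular, if the function in Example~\ref{exsad} has a Lipschitz gradient, then an approximate critical point can be found in polynomial time without knowing which directions are convex and which are concave.

\begin{remark}
The term $n^3\log(2n\kappa)$ is unnecessary if $\la x,Vx\ra\ge\|x\|^2/\kappa$ and the range condition holds, as in Example~{\rm\ref{exfix}}. For $\eta>0$, the pair $(F+\eta Id,V)$ is then $(\eta/\kappa)$-adaptively strongly monotone. The operator $V^\top(F+\eta Id)$ is maximally and strongly monotone, so it has a zero $x_\eta$. From $\la x_\eta,V(x_\eta-x^*)\ra\le0$ we get $\|x_\eta\|\le\kappa$, and hence $d(0,F(x_\eta))\le\eta\kappa$. After scaling, Theorem~{\rm\ref{strong}} computes $x_\eta$.
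\end{remark}

\section{Lower Complexity Bounds}\label{s5}

Let $\mathcal C(n,\eps)$ be the class of operators satisfying the assumptions of Theorem~\ref{strong} with
\[
p=0,\qquad\kappa=M=2,\qquad\alpha=\eps,\qquad\delta=0,
\]
each equipped with an oracle that is a fixed selection of $F$. Let $\mathcal C_{\rm mon}(n,\eps)$ be the subclass in which \eqref{asm} holds for all pairs of points and the range condition holds for all $\gamma>0$. A method {\it succeeds} if its output is within $\eps$ of $x^*$. It may query anywhere in $\R^n$ and perform arbitrary computations between queries. By Remark~\ref{det}, a deterministic method succeeds on $\mathcal C(n,\eps)$ with $O(n^2\log(n/\eps))$ calls.

\begin{theorem}\label{lower}
Let $n\ge10$, $0<\eps\le n^{-24}$, and $N_\eps:=n^2\ln(1/\eps)/2000$.
\begin{itemize}
\item[(a)] Every deterministic method with at most $N_\eps/\ln n$ calls fails on some member of $\mathcal C_{\rm mon}(n,\eps)$.
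\item[(b)] If $\eps\le n^{-4n^2}$, then every randomized method with at most $N_\eps/\ln n$ calls succeeds with probability less than $1/4$ on some member of $\mathcal C_{\rm mon}(n,\eps)$.
\item[(c)] Every deterministic method with at most $N_\eps$ calls fails on some member of $\mathcal C(n,\eps)$.
\end{itemize}
In all cases the kernel has the form $\frac34U$ with $\|U-Id\|\le\eps^{1/8}$.
\end{theorem}

The idea is to hide a convex problem near an unknown subspace. Solving that problem forces the method to visit the subspace in $\Omega(n)$ independent directions. Each direction requires $\Omega(n\log(1/\eps))$ bits about the kernel, while a call reveals only $O(\log n)$ bits.

Throughout this section we put
\[
k:=\lfloor n/2\rfloor,\quad\ell:=n-k,\quad\theta:=\eps^{1/8}\le n^{-3},\quad\tau:=\eps^{1/2},\quad\beta:=\theta/n.
\]
We write $x=(y,z)\in\R^\ell\times\R^k$. For $B\in[-\beta,\beta]^{\ell\times k}$, define
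\[
U(y,z):=(y-Bz,z).
\]
Then $\|U-Id\|\le\theta\le10^{-3}$. Thus $\frac34U$ has all its singular values in $[\frac12,1]$, and
\begin{equation}\label{acc}
2\la d,Ud\ra\ge\tfrac32\|Ud\|^2\quad\mbox{for all }d\in\R^n.
\end{equation}
If \eqref{asm} holds for $U$ with $\alpha=\eps$, then it also holds for $\frac34U$. The output of a method is always treated as one more query.

Call points $(y^1,z^1),\ldots,(y^r,z^r)$ {\it spread} if $r\ge n/10$ and the parallelotope spanned by $z^1,\ldots,z^r$ has $r$-dimensional volume at least $\theta^r$. Call $(y,z)$ a {\it hit} if $\|z\|\le2$ and $\|y-Bz\|_\infty\le3\tau$.

\begin{lemma}\label{count}
Let $B$ be uniformly distributed in $[-\beta,\beta]^{\ell\times k}$.
\begin{itemize}
\item[(i)] For a fixed spread family, the probability that $\|y^j-Bz^j\|_\infty\le8k\tau$ for all $j$ is at most $\eps^{n^2/160}$.
\item[(ii)] Suppose that a deterministic procedure produces at most $2N_\eps/\ln n$ points, and learns about $B$ only through one symbol per point, from an alphabet of size $6n$. Then the probability that its hits include a spread family is less than $1/10$.
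\end{itemize}
\end{lemma}

\begin{proof}
(i) By the Cauchy--Binet formula, the matrix with columns $z^j$ has an $r\times r$ minor of absolute value at least $(\theta/\sqrt k)^r$. Consider one row of $B$ and condition on its entries outside this minor. By a linear change of variables, the row satisfies its $r$ inequalities with probability at most
\[
\Big(\frac{8k\tau\sqrt k}{\beta\theta}\Big)^r=(8k^{3/2}n\theta^2)^r\le\theta^r.
\]
The rows are independent, and $\theta^{r\ell}\le\eps^{n^2/160}$.

(ii) Let $N:=\lfloor2N_\eps/\ln n\rfloor$. There are at most $(6n)^N$ strings of symbols. Each string determines all the points, and hence at most $2^N$ spread families. Since $12n\le n^3$, the union bound and (i) give probability at most
\[
(12n)^N\eps^{n^2/160}\le\eps^{n^2(1/160-3/1000)}<1/10.\qedhere
\]
\end{proof}

We next describe the operators used in (a) and (b). Let $(h_j)$ be a list of at most $2k$ affine functions on $\R^k$, with $\|\nabla h_j\|\le1$ and $h_j(0)\le1$. Suppose that all of them are nonpositive at some $z^\circ$ with $\|z^\circ\|\le1/4$. Define
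\begin{equation}\label{hard}
\Phi(u,z):=\max\big\{\pm u_1,\ldots,\pm u_\ell,\ \tau(2\|z\|-1),\ \tau h_1(z),\tau h_2(z),\ldots\big\},
\end{equation}
\[
F(x):=(\partial\Phi)(Ux)+2\eps x.
\]
The oracle returns $2\eps x$ plus the gradient of the first maximal piece in \eqref{hard} at $Ux$. This gradient exists because $\Phi\ge0$. It is taken with respect to $(u,z)$, so the answer depends on $B$ only through the index of the piece.

\begin{lemma}\label{inst}
The operator $F$ belongs to $\mathcal C_{\rm mon}(n,\eps)$, and the following hold.
\begin{itemize}
\item[(i)] If $x$ is not a hit, then no piece $\tau h_j$ is maximal at $Ux$.
\item[(ii)] If $\|x-x^*\|\le\eps$, then $x=(y,z)$ is a hit and $h_j(z)\le3\tau$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\Phi$ is convex and $1$-Lipschitz. Together with \eqref{acc}, this gives \eqref{asm} and the growth bound with $M=2$. The operators $U^\top F=\partial(\Phi\circ U)+2\eps U^\top$ and $U^\top(\gamma F+\frac34U)$ are maximally and strongly monotone. Hence $F$ has a unique zero $x^*$ and the range condition holds.

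Since $\Phi(0,z^\circ)=0$ and $-2\eps x^*\in\partial\Phi(Ux^*)$, we have
\[
\Phi(Ux^*)+2\eps\la x^*,Ux^*\ra\le2\eps\la x^*,(0,z^\circ)\ra\le\eps\|x^*\|/2.
\]
Thus $\|x^*\|\le1$ and $\Phi(Ux^*)\le\eps$. If $\|x-x^*\|\le\eps$, then $\Phi(Ux)\le3\eps=3\tau^2$, which gives (ii).

For (i), note that $h_j(z)\le\|z\|+1$. This is less than $2\|z\|-1$ if $\|z\|>2$, and it is at most $3$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Since $N_\eps/\ln n\ge1$, counting the output as a query at most doubles the stated budgets.

(a) We use a version of the resisting oracle of \cite{NY} that reacts only to hits. Let $r:=\lfloor k/2\rfloor$, so that $n/10\le r\le n/4$. We shall choose orthonormal vectors $c_1,\ldots,c_r\in\R^k$ and take
\[
h_j(z):=\la c_j,z\ra+\frac1{4\sqrt r}-3j\theta,\qquad z^\circ:=-\frac1{4\sqrt r}\sum_{j=1}^rc_j.
\]
These data satisfy the requirements preceding \eqref{hard}.

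For a given $B$, run the method while keeping a list of recorded vectors $z^1,\ldots,z^q$ and the vectors $c_1,\ldots,c_{q+1}$. Initially $q=0$ and $c_1$ is a fixed unit vector. At each hit $(y,z)$, apply the following {\it recording rule}.
\begin{quote}
If $z$ is at distance more than $\theta$ from the span of $z^1,\ldots,z^q$, record it and increase $q$ by one. If now $q=r$, abort. Otherwise choose, by a fixed rule, a unit vector $c_{q+1}$ orthogonal to $z^1,\ldots,z^q,c_1,\ldots,c_q$.
\end{quote}
Such a vector exists because $2q<k$. Then answer the query, hit or not, by \eqref{hard} with only the functions $h_j$ defined so far.

The whole run is determined by telling, for each query, whether it is a hit and which piece is selected. This takes at most $2(2n+1)\le6n$ symbols. An aborted run contains a spread family of hits. By Lemma~\ref{count}(ii), we may fix $B$ for which the run is not aborted. After this run, choose the remaining $c_j$ orthogonal to the earlier ones and to all recorded vectors.

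Consider any hit $(y,z)$, and let $q$ be the counter just after it was processed. Then $|\la c_j,z\ra|\le\theta$ for all $j\ge q+1$. Hence $h_j(z)<h_{q+1}(z)$ for $j\ge q+2$. Together with Lemma~\ref{inst}(i), this shows that every answer agrees with the oracle of the completed operator. Moreover,
\[
h_{q+1}(z)\ge\frac1{4\sqrt r}-(3r+1)\theta>3\tau
\]
at every hit. By Lemma~\ref{inst}(ii), the method fails.

(b) Put $\eta:=n^{-3n}$ and $\omega:=1/(80k^2)$. Let $\zeta$ be uniform in $[0,1/(4k)]^k$ and independent of the uniform matrix $B$. Use in \eqref{hard} the $2k$ functions
\[
\pm\eta^j(z_j-\zeta_j),\qquad j=1,\ldots,k,
\]
with $z^\circ=\zeta$. It suffices to fix the random bits of the method and to bound its success probability over $(B,\zeta)$ by $1/5$.

For $1\le j\le k+1$, say that a hit {\it reaches level $j$} if $|z_i-\zeta_i|\le3\eta$ for all $i<j$. If a hit does not reach level $j$, then for some $i<j$ and all $l\ge j$,
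\[
\eta^i|z_i-\zeta_i|>3\eta^{i+1}\ge\eta^l|z_l-\zeta_l|.
\]
So the pieces involving $\zeta_j,\ldots,\zeta_k$ are not maximal there. By Lemma~\ref{inst}(i), the same holds at queries that are not hits. Consequently, the first hit $(y^j,z^j)$ reaching level $j$, and whether it exists, are determined by $B,\zeta_1,\ldots,\zeta_{j-1}$. For $j\le k$, the probability that it exists and satisfies $|z^j_j-\zeta_j|\le\omega$ is therefore at most $8k\omega=1/(10k)$. Discard these $k$ events, whose total probability is at most $1/10$.

Suppose that the method succeeds. Since $\tau\le\eta^{k+1}$, Lemma~\ref{inst}(ii) shows that its output reaches level $k+1$. Thus $z^1,\ldots,z^{k+1}$ all exist. The vectors $d^j:=z^j-z^{k+1}$, $j\le k$, satisfy
\[
|d^j_i|\le6\eta\ \ (i<j),\qquad|d^j_j|\ge\omega/2,\qquad\|d^j\|_\infty\le4.
\]
In the expansion of their determinant, every permutation other than the identity involves an entry $d^j_i$ with $i<j$. Hence
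\[
|\det(d^1,\ldots,d^k)|\ge(\omega/2)^k-6\eta\,k!\,4^{k-1}\ge\tfrac12(\omega/2)^k,
\]
where we used $3\eta\le(640k^3)^{-k}$. By multilinearity, some $k$ of the vectors $z^1,\ldots,z^{k+1}$ have a determinant of absolute value at least $(\omega/2)^k/(2k+2)\ge\theta^k$. The corresponding hits are spread.

For fixed $\zeta$, the run is determined by the indices of the selected pieces. By Lemma~\ref{count}(ii), a spread family of hits occurs with probability less than $1/10$. The success probability is thus at most $1/5$.

(c) Take $r$, the recording rule and $z^\circ$ as in (a). For each row of $B$ keep a convex body $K_i$ of candidates, initially $[-\beta,\beta]^k$. Repeated queries receive their earlier answers. A new query $x=(y,z)$ is answered by $w+2\eps x$, where the unit vector $w$ is given by the first applicable case.
\begin{enumerate}
\item If $\|z\|>2$, take $w=(0,z/\|z\|)$.
\item Suppose that, for some $i$ and some sign, the inequality $\pm(y_i-\la b,z\ra)\ge\tau$ holds on at least a quarter of the volume of $K_i$. Replace $K_i$ by this part and take $w=(\pm e_i,0)$, where $e_i$ is the $i$th coordinate vector.
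\item Otherwise apply the recording rule to $z$ and take $w=(0,c_{q+1})$.
\end{enumerate}
In the third case, $|y_i-\la b,z\ra|\le\tau$ on at least half of each $K_i$. Lemma~\ref{BG} with degree one then gives $|y_i-\la b,z\ra|\le8k\tau$ on all of $K_i$. If the run were aborted, the product of the $K_i$ would have relative volume at most $\eps^{n^2/160}$ by Lemma~\ref{count}(i). But its relative volume is at least $4^{-2N_\eps}>\eps^{n^2/160}$. So the run is not aborted.

Complete the vectors $c_j$, choose $B$ with rows in the final bodies $K_i$, and put $x^*:=(Bz^\circ,z^\circ)$. Then $\|x^*\|\le1/2$. For a query $x$, let $u:=U(x-x^*)=(y-Bz,z-z^\circ)$. In each of the three cases $\la w,u\ra\ge\tau$. By \eqref{acc},
\[
\la w+2\eps x,u\ra\ge\tau+\tfrac32\eps\|u\|^2-\eps\|u\|\ge\eps\|u\|^2.
\]
Define $F$ by the given answers at the queries, and by $F(x):=U(x-x^*)$ elsewhere. Every query, including the output, is at distance at least $\tau/2>\eps$ from $x^*$. Hence $F(x^*)=0$, $F\in\mathcal C(n,\eps)$, and the method fails.
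\end{proof}

\section{Concluding Remarks and Future Research}\label{s6}

In finite dimensions, a nonsingular linear kernel only has to exist for \eqref{main} to be solvable in polynomial time. Neither the kernel nor its warped resolvent has to be computed. Under adaptive strong monotonicity, not knowing the kernel does not worsen the attainable accuracy, and it multiplies the number of evaluations by $n$, up to a logarithm.

Several questions remain open. On $\mathcal C_{\rm mon}(n,\eps)$ our bounds differ by a factor $\log n$, and the randomized lower bound is proved only for very small $\eps$. The hard operators are discontinuous, so Lipschitz operators might need fewer evaluations. Theorem~\ref{weak} requires $O(n\log(2n\kappa)+\log(1/\eps))$ correct digits, and we do not know whether the first term is necessary. It would also be useful to treat operators with restricted domains, and to identify families of nonlinear kernels for which Step 2 takes polynomial time.

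\end{document}
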